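# Nearly Tight Running Time Bounds for the Maximum Mortality Rate Clique Problem Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

The maximum mortality rate clique problem seeks a clique of diseases in a comorbidity graph that is shared by sufficiently many patients and has the highest death rate among them. We study how fast it can be solved exactly when the graph is obtained, as in applications, by thresholding the Ochiai coefficients of the same patient records. Suppose there are $N$ patients and any number of diseases, ignore polynomial factors, and assume the Exponential Time Hypothesis. The optimal running time is then $2^{\Theta(N^2)}$ for every fixed threshold in $(0,1)$. For a threshold of order $N^{-\delta}$, the optimal exponent passes through three regimes. It is $N^{2-\delta}$ up to a subpolynomial factor for $0<\delta\le 1/2$, it is $\Theta(N^{3-3\delta}\log N)$ for $1/2<\delta\le 2/3$, and it is $\Theta(N)$ for $\delta>2/3$. The upper bounds come from a new exact algorithm. The lower bounds for small thresholds use Ruzsa–Szemerédi graphs to let each patient encode polynomially many clauses. For a fixed threshold, one additional pruning test makes an existing branch-and-bound algorithm optimal up to the constant in the exponent.

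*Keywords*: Comorbidity graph; Exact algorithms; Exponential Time Hypothesis; Induced matchings

## 1. Introduction

Electronic health records (EHRs) show which diseases occur together and which patients die. Vaghfi Mohebbi et al. (2025) used them to formulate the *maximum mortality rate clique problem* (MMRCP). Two diseases are adjacent when the Ochiai coefficient of their patient sets reaches a threshold $\Delta$. The goal is a clique whose common patients number at least $\ell$ and have the largest fraction of deaths. Vaghfi Mohebbi, Lu, and Balasundaram (2026), henceforth VLB, proved NP-hardness. They also developed integer programming formulations, a combinatorial branch-and-bound (CBB) algorithm, and logic-based Benders decompositions.

The hardness proofs of VLB treat the graph as a separate input. Their graphs cannot arise from the threshold rule, because they contain non-adjacent diseases with identical patient sets. Those proofs therefore do not say how far exact methods can be improved on actual comorbidity graphs, or how this depends on $\Delta$.

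The mortality rate is the confidence of an association rule, and NP-hardness results for confident rules appear in Angiulli et al. (2004) and Bessiere et al. (2020). These involve no similarity graph. Superexponential lower bounds under the Exponential Time Hypothesis (ETH) are known for other problems (Cygan et al. 2017, Lokshtanov et al. 2018), including bounds with a quadratic exponent (Agrawal et al. 2019). We know of no such bound for the MMRCP.

### 1.1. Our Contributions

Let $N$ be the number of patients, $n$ the number of diseases, and $\Lambda:=\max\{1,\lceil\Delta N\rceil\}$. We give an exact algorithm with running time $2^{O(T)}$ times a polynomial, where
$$T=N+\Lambda\cdot\min\{\log n,\ \Lambda^2\log N\}.$$
Duplicate diseases can be deleted, so $\log n\le N$. Our main result is that, under ETH, no algorithm does much better. Table 1 states this for an unrestricted number of diseases.

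**Table 1. Exponents $T$ for Running Times of the Form $2^{T}\,\mathrm{poly}(n,N)$**

| Threshold $\Delta$ | Achievable | Impossible under ETH |
|---|---|---|
| fixed in $(0,1)$ | $O(N^2)$ | $o(N^2)$ |
| $1/\lceil N^\delta\rceil$, $\ 0<\delta\le 1/2$ | $O(N^{2-\delta})$ | $N^{2-\delta-\varepsilon}$, any fixed $\varepsilon>0$ |
| $1/\lceil N^\delta\rceil$, $\ 1/2<\delta\le 2/3$ | $O(N^{3-3\delta}\log N)$ | $o(N^{3-3\delta}\log N)$ |
| $1/\lceil N^\delta\rceil$, $\ \delta>2/3$; or $0$ | $O(N)$ | $o(N)$ |

Here $\delta$ is a fixed rational number. The upper bounds allow $\ell$ to be part of the input, and the lower bounds hold for every fixed $\ell$.

The regimes have a simple explanation. Apart from one easily searched family of cliques, $O(\Lambda+\log N)$ diseases suffice for an optimal solution. Such a clique can be specified by naming its diseases, at $N$ bits each. It can also be certified by naming at most $\Lambda$ common patients for each pair. The lower bounds show that the cheaper of the two descriptions must essentially be searched in full.

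The reduction also applies when the number of diseases is restricted. For example, with $\Delta\in(0,1)$ fixed and $n\le N^2$, the optimal exponent under ETH is $\Theta(N\log N)$. For data with many more patients than diseases, a simpler reduction shows that $2^n$ is optimal under the Strong ETH (SETH).

We borrow three ideas. Grouping variables and clauses to obtain superexponential bounds is standard (see Cygan et al. 2017). Reusing a channel along an induced matching is due to Birk et al. (1993), and the graphs we use for this purpose are those of Alon et al. (2013). Our structural lemma is a fingerprint argument in the style of Kleitman and Winston (1982).

Section 2 states the problem, Section 3 proves the lower bounds, and Section 4 presents the algorithms. Section 5 discusses limitations.

## 2. Problem Statement

An instance has a set $P$ of $N$ patients, a subset $\widetilde P$ of deceased patients, a set $V$ of $n$ diseases, a positive integer $\ell$, and a rational $\Delta\in[0,1]$. Patients outside $\widetilde P$ are *survivors*. Disease $u$ afflicts a non-empty set $A_u\subseteq P$, and every patient has at least one disease. Logarithms are binary, and $[t]:=\{1,\dots,t\}$.

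**Definition 1.** The *comorbidity graph* $G$ on $V$ joins distinct diseases $u$ and $v$ if and only if $|A_u\cap A_v|\ge\Delta\sqrt{|A_u||A_v|}$.

In particular, two diseases with at least $\Lambda$ common patients are adjacent.

**Definition 2.** For non-empty $C\subseteq V$, let $\operatorname{den}(C):=\bigcap_{u\in C}A_u$. The set $C$ is *$\ell$-frequent* if $|\operatorname{den}(C)|\ge\ell$. Its *mortality rate* is then $\mu(C):=|\operatorname{den}(C)\cap\widetilde P|/|\operatorname{den}(C)|$.

The MMRCP maximizes $\mu(C)$ over the non-empty $\ell$-frequent cliques of $G$.

Call a CNF formula *sparse* if each clause has one to three literals and each variable occurs in one to three clauses. Under ETH (Impagliazzo and Paturi 2001), satisfiability of sparse formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the linear-size reduction of Tovey (1984).

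**Remark 1.** Definition 1 is essential to any bound in terms of $N$. Take an arbitrary $k$-partite graph, $k\ge2$, as $G$. Add $\ell$ deceased patients with all diseases, and for each part add one survivor with all diseases outside that part. This is the patient gadget of VLB. A clique has mortality rate one exactly when it meets every part, and $N=k+\ell$. For arbitrary graphs the problem is thus W[1]-hard with parameter $N$.

## 3. Complexity

We reduce satisfiability to the MMRCP through the following problem.

**Problem**: Cross Intersection
**Instance**: A ground set $U$, non-empty index sets $I$ and $J$, non-empty families $\mathcal X_i$ ($i\in I$) and $\mathcal Y_j$ ($j\in J$) of subsets of $U$, and a positive integer $\theta$.
**Question**: Are there sets $X_i\in\mathcal X_i$ and $Y_j\in\mathcal Y_j$ with $|X_i\cap Y_j|\ge\theta$ for all $i\in I$ and $j\in J$?

### 3.1. From Set Families to Comorbidity Graphs

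**Lemma 1.** *Let $N$ and $\ell$ be positive integers and let $\Delta\in(0,1)$. Put $s:=\lfloor N/3\rfloor$ and $g:=|I|+|J|$. Suppose a Cross Intersection instance satisfies*
$$|U|+1\le(1-\Delta)s\qquad\text{and}\qquad \theta+g+\ell\le\Delta s. \tag{1}$$
*Then one can construct, in time polynomial in $N$ and the input length, an MMRCP instance with threshold $\Delta$, exactly $N$ patients, and at most $1+\sum_i|\mathcal X_i|+\sum_j|\mathcal Y_j|$ diseases. It has an $\ell$-frequent clique of mortality rate one if and only if the given instance is a yes-instance.*

*Proof.* Let $z:=\lceil\Delta s\rceil-\theta-g+2$ and $b:=s-z-g+1$. By (1), $z\ge\ell$ and $b=s-\lceil\Delta s\rceil+\theta-1\ge|U|$. The patients are:

- the elements of $U$;
- a block $Z$ of size $z$;
- one *selector* for each of the $g$ families;
- two ordered blocks $B_I$ and $B_J$, each of size $b$.

Their number is $|U|+(s+1)+b\le 3s$. Add further patients to reach $N$.

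For each $i\in I$ and $X\in\mathcal X_i$, create a *left* disease. It afflicts $X$, the block $Z$, every selector except that of $\mathcal X_i$, and the first $b-|X|$ patients of $B_I$. Create *right* diseases from the families $\mathcal Y_j$ in the same way, using $B_J$. Each of these diseases has $b+z+g-1=s$ patients. Two of them are therefore adjacent exactly when they share at least $\lceil\Delta s\rceil$ patients.

Two diseases on the same side share at least $(b-|U|)+z+g-2=s-|U|-1\ge\Delta s$ patients, so they are adjacent. A left disease built from $X$ and a right disease built from $Y$ share exactly
$$|X\cap Y|+z+g-2=|X\cap Y|-\theta+\lceil\Delta s\rceil$$
patients. They are adjacent if and only if $|X\cap Y|\ge\theta$.

If some patients still have no disease, give them one common extra disease. Declare these patients and the selectors to be survivors, and all others to be deceased. The extra disease is isolated and has no deceased patient.

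Every other non-empty clique $C$ has $Z\subseteq\operatorname{den}(C)$ and is thus $\ell$-frequent. It has $\mu(C)=1$ exactly when $\operatorname{den}(C)$ contains no selector, that is, when $C$ contains a disease from every family. Such a clique exists exactly for yes-instances. □

### 3.2. Distributing a Formula over a Bipartite Graph

Call a bipartite graph $H$ with sides $I$ and $J$ *$k$-dense* if $|I|=k$, $k/2\le|J|\le k$, and every vertex of $J$ has at least $9k/10$ neighbors. A matching is *induced* if no edge of $H$ joins two distinct edges of the matching. The next lemma is the geometric construction of Alon et al. (2013), which builds on Fox and Loh (2012). We prove the bipartite form that we need.

**Lemma 2.** *For every $\varepsilon>0$ there is an integer $q\ge 2$ with the following property. For each $k=q^d$ with $d\ge20q^4$, one can construct in time polynomial in $k$ a $k$-dense graph and a partition of its edges into at most $k^{1+\varepsilon}$ induced matchings.*

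*Proof.* Choose $q$ with $q^\varepsilon\ge24$, and let both sides be copies of $[q]^d$. Let $\nu$ be the mean of $\|x-y\|_2^2$ for independent uniform $x$ and $y$. Join $x$ on the left to $y$ on the right when $\big|\|x-y\|_2^2-\nu\big|\le d$.

The variance of $\|x-y\|_2^2$ is at most $dq^4$. By Chebyshev's inequality, at most a fraction $q^4/d\le1/20$ of the pairs are non-edges. Hence at most half of the right vertices have more than $k/10$ non-neighbors. Deleting them leaves a $k$-dense graph.

Two distinct edges $(x,y)$ and $(x',y')$ with $x+y=x'+y'$ have no common endpoint. Say that they *conflict* if $(x,y')$ or $(x',y)$ is an edge. We have $x-y'=x'-y$, and the parallelogram law gives
$$\|x-y\|_2^2+\|x'-y'\|_2^2=2\|x-x'\|_2^2+2\|x-y'\|_2^2.$$
A conflict therefore implies $\|x-x'\|_1\le\|x-x'\|_2^2\le(\nu+d)-(\nu-d)=2d$. The number of integer vectors $v$ with $\|v\|_1\le2d$ is at most $\sum_{v\in\mathbb Z^d}2^{2d-\|v\|_1}=12^d$. Since $x'$ determines $y'$, each edge conflicts with fewer than $12^d$ others.

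Greedy coloring now splits the edges with a given sum into at most $12^d$ induced matchings. There are at most $(2q)^d$ sums, and $(24q)^d\le k^{1+\varepsilon}$. □

**Lemma 3.** *Let $H$ be $k$-dense with $k\ge22$, and let $w$ and $a$ be positive integers with $a\le kw$. Given a sparse formula with $m\le ka/200$ clauses, one can place in polynomial time each clause at a vertex of $I$ and each variable at a vertex of $J$ so that:*

1. *every vertex receives at most $a$ clauses or variables;*
2. *if a clause at $i$ contains a variable at $j$, then $ij$ is an edge, and we say that the clause* uses *$ij$;*
3. *every edge is used by at most $w$ clauses.*

*Proof.* Spread the at most $3m$ variables evenly over $J$. Each vertex receives at most $\lceil6m/k\rceil\le\lceil0.03a\rceil\le a$ of them. The variables at any one vertex then occur in at most $0.09a+3$ clauses.

Place the clauses one at a time. The variables of the current clause lie at no more than three vertices $j$. For each such $j$, at most $0.1k$ vertices of $I$ are not adjacent to $j$. At most $(0.09a+3)/w\le0.09k+3$ edges at $j$ are already used by $w$ clauses. Finally, at most $m/a\le0.005k$ vertices of $I$ already hold $a$ clauses. In total at most $0.575k+9<k$ vertices are excluded, so the clause can be placed. □

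Fix such a placement. For each edge $e$, number the clauses that use $e$ with distinct elements of $[w]$. A *delegation* $\pi$ at $i\in I$ selects one variable from each clause placed at $i$. An *assignment* $\alpha$ at $j\in J$ gives truth values to the variables placed at $j$. A vertex has at least one and at most $3^a$ delegations or assignments.

For an edge $e=ij$, define two subsets of $[w]$:

- $\operatorname{Dem}(\pi,e)$ holds the numbers of the clauses using $e$ whose selected variable lies at $j$;
- $\operatorname{Sat}(\alpha,e)$ holds the numbers of the clauses using $e$ that contain a literal made true by $\alpha$.

The formula is satisfiable if and only if there are delegations $\pi_i$ and assignments $\alpha_j$ with
$$\operatorname{Dem}(\pi_i,ij)\subseteq\operatorname{Sat}(\alpha_j,ij)\quad\text{for every edge }ij. \tag{2}$$
Indeed, given a satisfying assignment, select in each clause the variable of a true literal. Conversely, (2) implies that the $\alpha_j$ together satisfy every clause.

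### 3.3. The Reduction

**Theorem 1.** *Fix a rational $\eta\in(0,1)$ and a positive integer $\ell$. There is a constant $c>0$ with the following property. Let $N$ and $a$ be positive integers and let $\Delta\in(0,1-\eta]$ be rational. Suppose that $\Lambda\ge1/c$ and that*
$$a\le\Lambda\qquad\text{or}\qquad\Lambda<a\le\min\{N^{1-\eta},\ \Lambda^2\log N\}. \tag{3}$$
*Then any sparse formula with at most $c\Lambda a$ clauses can be transformed into an MMRCP instance with threshold $\Delta$, exactly $N$ patients, and at most $N4^a$ diseases. This instance has an $\ell$-frequent clique of mortality rate one if and only if the formula is satisfiable. The transformation takes time polynomial in $N$, $2^a$, and the encoding length of $\Delta$.*

*Proof.* Taking $c$ small makes $\Lambda$, and hence $N\ge\Lambda$, as large as we need. Constants in $\Omega(\cdot)$ depend only on $\eta$. Obtain $q$ from Lemma 2 with $\varepsilon=\eta/4$. Let $k$ be the largest power of $q$ not exceeding $\eta\Lambda/20$, so that $k=\Omega(\Lambda)$.

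In each of the two cases of (3), we choose a $k$-dense graph $H$ and integers $w$ and $a'$ with $a'\le\min\{a,kw\}$ and $a'=\Omega(a)$. For small $c$ we have $c\Lambda a\le ka'/200$, so Lemma 3 applies with $a'$ in place of $a$. The family $\mathcal X_i$ will contain one set $X_{i,\pi}$ for each delegation at $i$. The family $\mathcal Y_j$ will contain one set $Y_{j,\alpha}$ for each assignment at $j$.

*Case 1: $a\le\Lambda$.* Let $H=K_{k,k}$, $w=1$, and $a':=\min\{a,k\}=\Omega(a)$. Let $U$ be the disjoint union of $I$ and $J$, let $\theta=1$, and define
$$X_{i,\pi}:=\{i\}\cup\{j\in J:\operatorname{Dem}(\pi,ij)=\varnothing\},$$
$$Y_{j,\alpha}:=\{j\}\cup\{i\in I:\operatorname{Sat}(\alpha,ij)=\{1\}\}.$$
The intersection $X_{i,\pi}\cap Y_{j,\alpha}$ lies in $\{i,j\}$. It is non-empty exactly when $\operatorname{Dem}(\pi,ij)=\varnothing$ or $\operatorname{Sat}(\alpha,ij)=\{1\}$. This is the inclusion in (2). Also, $|U|=2k\le\eta N/10$.

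*Case 2: $\Lambda<a\le\min\{N^{1-\eta},\Lambda^2\log N\}$.* Let $H$ be the graph of Lemma 2, and let $f(e)$ be the index of the induced matching that contains the edge $e$. Define positive integers
$$r:=\min\Big\{\Big\lfloor\tfrac\eta4\log N\Big\rfloor,\Big\lfloor\tfrac ak\Big\rfloor\Big\},\qquad t:=\min\Big\{k,\Big\lfloor\tfrac a{kr}\Big\rfloor\Big\},\qquad w:=tr,\qquad a':=ktr.$$
Then $a'=kw\le a$. If $t=\lfloor a/(kr)\rfloor$, then $a'\ge a/2$. Otherwise $t=k$ and $a/(kr)\ge2$, which forces $r=\lfloor\frac\eta4\log N\rfloor$. In that event $a'=k^2r=\Omega(\Lambda^2\log N)=\Omega(a)$.

Split $[w]$ into blocks $R_1,\dots,R_t$ of size $r$. The ground set $U$ consists of the pairs in $I\times[t]$ and the triples $(\phi,h,W)$, where $\phi$ is a matching index, $h\in[t]$, and $W\subseteq R_h$. Let $\theta=t$, and define
$$X_{i,\pi}:=\big(\{i\}\times[t]\big)\ \cup\ \big\{(f(e),h,\operatorname{Dem}(\pi,e)\cap R_h):e\ni i,\ h\in[t]\big\},$$
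$$Y_{j,\alpha}:=\big(\{i\in I:ij\notin E(H)\}\times[t]\big)\ \cup\ \big\{(f(e),h,W):e\ni j,\ h\in[t],\ W\subseteq\operatorname{Sat}(\alpha,e)\cap R_h\big\}.$$

If $ij$ is not an edge, the two sets share the $t$ pairs in $\{i\}\times[t]$. No condition is imposed on $\pi$ and $\alpha$.

If $e=ij$ is an edge, the two sets share no pair. A shared triple comes from an edge at $i$ and an edge at $j$ that lie in the same induced matching. Both edges must equal $e$, since otherwise they would share an endpoint or be joined by $e$. Hence
$$|X_{i,\pi}\cap Y_{j,\alpha}|=\big|\{h\in[t]:\operatorname{Dem}(\pi,e)\cap R_h\subseteq\operatorname{Sat}(\alpha,e)\}\big|.$$
This is at least $t$ exactly when the inclusion in (2) holds.

Finally, $kt\le a\le N^{1-\eta}$, $k\le N$, and $2^r\le N^{\eta/4}$. Therefore
$$|U|\le kt+k^{1+\eta/4}\,t\,2^r\le2N^{1-\eta/2}.$$

*Both cases.* By (2), we have a yes-instance of Cross Intersection exactly when the formula is satisfiable. For large $\Lambda$, we have $(1-\Delta)s\ge\eta N/4\ge|U|+1$. We also have
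$$\theta+g+\ell\le3k+\ell\le\Lambda/4\le\Delta s.$$
Lemma 1 thus applies, and it produces at most $1+2k3^{a'}\le N4^a$ diseases. □

### 3.4. Running Time Lower Bounds

**Theorem 2.** *Assume ETH, and fix $\eta$ and $\ell$ as in Theorem 1. Let $\Delta(N)\in(0,1-\eta]$ and the positive integer $a(N)$ be computable in time polynomial in $N$, and put $T(N):=\Lambda(N)a(N)$. Suppose that $\Lambda(N)\to\infty$, that $T(N+1)=O(T(N))$, and that (3) and $T(N)\ge N$ hold for all large $N$. Then the MMRCP with threshold $\Delta(N)$ and $n\le N4^{a(N)}$ cannot be solved in time $2^{o(T(N))}\,\mathrm{poly}(n,N)$.*

*Proof.* Let the conditions of Theorem 1 hold for all $N\ge N_0$. Given a sparse formula with $m$ clauses, take the least $N\ge N_0$ with $cT(N)\ge m$. Then $N\to\infty$ as $m\to\infty$, and $N\le T(N)=O(m)$. Hence $a=T/\Lambda=o(m)$, so the reduction time and the instance size are $2^{o(m)}$. The supposed algorithm would decide the formula in time $2^{o(m)}$. □

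**Corollary 1.** *Under ETH, the lower bounds in the first three rows of Table 1 hold for every fixed $\ell$. For fixed $\Delta\in(0,1)$ and $n\le N^2$, time $2^{o(N\log N)}$ is impossible.*

*Proof.* For fixed $\Delta$, take $\eta=1-\Delta$. Use $a=\Lambda$ for the first row and $a=\lfloor\frac12\log N\rfloor$ for the last statement.

In the other two rows, $\Lambda=\Theta(N^{1-\delta})$. If $\delta\le1/2$, take $\eta<\min\{\delta,\varepsilon\}$ and $a=\lfloor N^{1-\eta}\rfloor$. Then $T=\Theta(N^{2-\delta-\eta})$. If $1/2<\delta\le2/3$, take $\eta<2\delta-1$ and $a=\Lambda^2\lfloor\log N\rfloor$. Then $T=\Theta(N^{3-3\delta}\log N)$. Each choice satisfies the conditions of Theorem 2. □

The last row of Table 1 needs no interaction with the graph. It follows from a routine reduction, which counts the diseases in a solution by a device also used by Angiulli et al. (2004).

**Theorem 3.** *Fix $\ell$ and $\eta\in(0,1)$, and let $\Delta(N)\in[0,1-\eta]$ be computable in time polynomial in $N$. Under ETH, the MMRCP with threshold $\Delta(N)$ cannot be solved in time $2^{o(N+n)}$. Under SETH, it cannot be solved in time $(2-\varepsilon)^n\,\mathrm{poly}(N)$ for any $\varepsilon>0$.*

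*Proof.* Consider a Hitting Set instance with universe $V$ of size $n$, with $m\ge1$ non-empty proper subsets of $V$, and with budget $\kappa<n$. Put $z:=\lceil(2n+m)/\eta\rceil+\ell$ and create:

- for each $v\in V$, a deceased patient with diseases $V\setminus\{v\}$;
- for each given set $F$, a survivor with diseases $V\setminus F$;
- $z$ deceased patients and $z+n-\kappa$ survivors with all diseases.

At least $(1-\eta)N$ patients have all diseases. So $G$ is complete, and every non-empty $C\subseteq V$ is $\ell$-frequent.

Suppose $C$ misses $\rho$ of the given sets. Then $\operatorname{den}(C)$ has $z+n-|C|$ deceased patients and $z+n-\kappa+\rho$ survivors. Thus $\mu(C)\ge1/2$ if and only if $|C|+\rho\le\kappa$. Such a set $C$ exists exactly when there is a hitting set of size at most $\kappa$, since each missed set can be hit by one more element.

We have $N=O(n+m)$. Under ETH, the special case Vertex Cover has no $2^{o(n+m)}$ algorithm (Impagliazzo et al. 2001). Under SETH, for every $\varepsilon>0$ there is a $d$ such that Hitting Set with sets of size at most $d$ has no $O((2-\varepsilon)^n)$ algorithm (Cygan et al. 2016). For such instances $m$ is polynomial in $n$. Both claims follow. □

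## 4. Exact Algorithms

### 4.1. Listing All Cohorts

Call $S\subseteq P$ a *cohort* if $S=\operatorname{den}(C)$ for some non-empty clique $C$. Feasibility and mortality rate depend only on the cohort. It therefore suffices to list all cohorts, each with one clique that realizes it.

For $S,W\subseteq P$, define
$$K(S,W):=\{u\in V: S\subseteq A_u\ \text{ and }\ 2|A_u\cap W|\ge|W|+\Lambda\}.$$
Any two members of $K(S,W)$ share at least $\Lambda$ patients of $W$, so $K(S,W)$ is a clique. Let $k_0:=\Lambda+\lceil\log N\rceil+1$.

**Lemma 4.** *Every cohort $S$ is realized by $K(S,W)$ for some $W\subseteq P$, or by a clique with at most $k_0$ diseases.*

*Proof.* Let $S=\operatorname{den}(C)$ for a non-empty clique $C$. If $C\subseteq K(S,W)$ for some $W$, then $S\subseteq\operatorname{den}(K(S,W))\subseteq\operatorname{den}(C)=S$.

Otherwise, for every $W$ there is a disease $u\in C$ with
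$$|A_u\cap W|-\Lambda<\tfrac12\big(|W|-\Lambda\big).$$
Start from $W=P$, and repeatedly select such a $u$ and replace $W$ by $W\cap A_u$. After $\lceil\log N\rceil+1$ steps we have $|W|\le\Lambda$. For each patient in $W\setminus S$, select one more disease of $C$ that this patient lacks. The selected diseases form a non-empty subset of $C$ that has size at most $k_0$ and realizes $S$. □

**Theorem 4.** *For all $\Delta$ and $\ell$, the MMRCP can be solved in time $2^{O(T)}$ times a polynomial in the input length, where $T=N+\Lambda\min\{\log n,\Lambda^2\log N\}$.*

*Proof.* First evaluate the non-empty cliques among the $4^N$ sets $K(S,W)$. By Lemma 4, it remains to list the cohorts of cliques with at most $k_0$ diseases. We give two methods.

The first method tries all such subsets of $V$. Its exponent is $O(k_0\log n)$.

The second method guesses the following data:

- a number $k\le k_0$ and sizes $s_1,\dots,s_k\in[N]$;
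- for each pair $i\ne j$, a set $W_{ij}=W_{ji}\subseteq P$ with $\Delta\sqrt{s_is_j}\le|W_{ij}|\le\Lambda$.

There are at most $k_0N^{k_0}(N+1)^{\Lambda k_0^2}$ guesses. For each guess, put
$$V_i:=\{u\in V:|A_u|=s_i\ \text{ and }\ W_{ij}\subseteq A_u\text{ for all }j\ne i\}.$$
Every choice of $u_i\in V_i$ for $i\in[k]$ yields a clique, because $W_{ij}$ certifies that $u_i$ and $u_j$ are equal or adjacent. Conversely, every clique of size $k$ arises from some guess. To see this, let $W_{ij}$ consist of $\lceil\Delta\sqrt{s_is_j}\,\rceil\le\Lambda$ common patients of its $i$th and $j$th diseases.

For a fixed guess the choices are independent, so dynamic programming applies. Let $\mathcal S_0:=\{P\}$ and $\mathcal S_i:=\{S\cap A_u:S\in\mathcal S_{i-1},\ u\in V_i\}$, and store one witness with each set. Each $\mathcal S_i$ has at most $2^N$ members, and $\mathcal S_k$ contains exactly the cohorts that arise from this guess. The exponent of the second method is $O(N+\Lambda k_0^2\log N)$.

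If $\Lambda\ge\log N$, then $k_0=O(\Lambda)$, and the faster of the two methods gives the claim. If $\Lambda<\log N$, the second method has exponent $O(N+\log^4N)=O(N)$. □

Diseases with identical patient sets have the same other neighbors, so all but one of them can be deleted. Then $\log n\le N$, and Theorem 4 gives every upper bound in Table 1. It also matches Theorem 2 up to the constant in the exponent whenever $a(N)=\Omega(\log N)$.

### 4.2. Combinatorial Branch-and-Bound

The CBB algorithm of VLB starts with the best single disease as its incumbent and extends cliques in depth-first order. It prunes a clique that is not $\ell$-frequent. It also prunes a clique $C$ when $|\operatorname{den}(C)\cap\widetilde P|/\ell$ does not exceed the incumbent value.

These rules can leave a doubly exponential search. Fix $\Delta\in(0,1)$ and $\ell=1$. Let $Z$ be a set of $\Lambda\ge2$ patients that contains the only deceased patient, and create one disease for each superset of $Z$ in $P$. Then $G$ is complete, every bound equals one, and every mortality rate is at most $1/2$. The algorithm visits all $2^n-1$ non-empty cliques, where $n=2^{N-\Lambda}$.

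One further test repairs this: *do not add a disease that leaves the current patient set unchanged.* The algorithm remains correct. An inclusion-minimal optimal clique is either a single disease, in which case the initial incumbent is optimal, or each of its diseases strictly shrinks the patient set in every insertion order.

The search now has depth at most $N$. For $n\le N4^a$ and $a\ge1$, it visits at most
$$\sum_{i\le N}\binom ni\le(e4^a)^N=2^{O(Na)}$$
cliques. For fixed $\Delta\in(0,1)$, this matches Theorem 2 up to the constant in the exponent. In particular, after duplicate diseases are deleted, the modified algorithm attains the optimal bound $2^{O(N^2)}$.

## 5. Conclusion

On comorbidity graphs built by the Ochiai rule, the MMRCP is fixed-parameter tractable in the number of patients, whereas it is W[1]-hard on arbitrary graphs. Under ETH, the exponent of the best running time falls from quadratic to linear as the threshold decreases. Its form changes near $\Delta=N^{-1/2}$ and $\Delta=N^{-2/3}$. The lower bounds apply to every exact algorithm, so they also limit what stronger formulations or Benders cuts can achieve in the worst case.

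The results have three limitations. First, they are worst-case statements, and the lower bounds are conditional. Second, the second row of Table 1 is tight only up to a subpolynomial factor in the exponent. The loss comes from the number of induced matchings in Lemma 2.

Third, the superexponential regimes need many more diseases than patients, as may happen with small cohorts described by fine-grained features. The dataset studied by VLB has 467 diseases and 223,291 patients. For data of that shape, Theorem 4 offers no gain over enumeration, and the relevant limit is the $2^n$ bound of Theorem 3. Identifying the properties of such data that make them easy in practice remains a direction for future work.
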